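\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand\cD{{\mathcal D}}
\newcommand\cF{{\mathcal F}}
\newcommand\cL{{\mathcal L}}
\newcommand\cP{{\mathcal P}}
\newcommand\cQ{{\mathcal Q}}
\newcommand\cS{{\mathcal S}}
\newcommand\cT{{\mathcal T}}
\newcommand\up{^{\uparrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Monotone Boolean functions with $k$ reasons]{Short proofs on identifying a monotone\\ Boolean function with $k$ reasons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An unknown monotone Boolean function of $n$ variables has exactly $k$ minimal true points, and is to be identified by asking its values. Gerbner, Imolay, Katona, Nagy, Nagy, Patk\'os, Stadler and Z\'olomy gave the exact number of non-adaptive queries needed for a wide range of $k$. We give a short proof of their theorem in the full range. It treats $k<n$ and $k\ge n$ together, and derives both bounds from the effect of deleting one set from an upfamily. We also shorten the proof of their asymptotic formula for the adaptive problem.
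\end{abstract}

\maketitle

\section{Introduction}

Write $[n]=\{1,\ldots,n\}$, and regard a Boolean function of $n$ variables as a function on the subsets of $[n]$. It is \emph{monotone} if the sets with value $1$ form an \emph{upfamily}, a family closed under taking supersets. The minimal members of an upfamily form an \emph{antichain} $\cS$: none of them contains another. The upfamily can be recovered from them as
\[
\cS\up=\{Q\subseteq[n]: S\subseteq Q\text{ for some }S\in\cS\}.
\]
Identifying a monotone function is therefore a search for a hidden antichain $\cS$. A \emph{query} is a set $Q\subseteq[n]$, and its answer is YES if $Q\in\cS\up$ and NO otherwise. An \emph{adaptive} algorithm sees each answer before choosing its next query, while a \emph{non-adaptive} one fixes all its queries at the start.

If nothing is known about $\cS$, the best adaptive algorithm takes $\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$ queries in the worst case, by results of Korobkov \cite{Koro} and Hansel \cite{H}. Gainanov \cite{Gai} and Gunopulos, Khardon, Mannila and Toivonen \cite{GKMT} studied algorithms that find the extremal sets one at a time. Abasi, Bshouty and Mazzawi \cite{ABM} obtained adaptive bounds in terms of the number and the sizes of the members of $\cS$.

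Gerbner, Imolay, Katona, Nagy, Nagy, Patk\'os, Stadler and Z\'olomy \cite{G} considered the problem when $|\cS|=k$ is known; in their words, the function has $k$ ``reasons''. This note gives simpler, self-contained proofs of their two main theorems. We know of no earlier proof of either theorem besides the one in \cite{G}. Our comparisons refer to the arXiv version of that paper.

\subsection{Results}

Let $h(n,k)$ and $f(n,k)$ be the least worst-case numbers of non-adaptive and of adaptive queries, respectively, that identify an antichain of size $k$. Our main purpose is to prove the following.

\begin{theorem}[\cite{G}]\label{nona}
For $n\ge3$,
\[
h(n,k)=
\begin{cases}
n & \text{if } k=1,\\[1mm]
\sum_{i=n-k}^{n-1}\binom ni-1 & \text{if } 1<k<n,\\[1mm]
2^n-4 & \text{if } n\le k\le\binom{n-2}{\lfloor n/2\rfloor-1}+1.
\end{cases}
\]
\end{theorem}

The proof in \cite{G} handles the last two ranges separately, each with its own procedure for recovering $\cS$ from the answers and its own lower bound constructions. We need no recovery procedure. A look at a maximal set on which two upfamilies disagree shows that, if our queries do not distinguish them, then they disagree on that set alone. One counting identity, Lemma~\ref{delete}, excludes this, and the same identity verifies every lower bound example. A single construction, built on a star of $2$-element sets, deals with all the required queries of sizes $2,\ldots,n-2$ in both ranges. It also closes a small gap in \cite{G}, described at the end of Section~2. The query family is that of \cite{G}, up to the choice of an omitted singleton, and the last two examples of Section~2 are adapted from there.

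The second theorem concerns adaptive algorithms.

\begin{theorem}[\cite{G}]\label{adap}
If $k\ge3$ is fixed and $n\to\infty$, then
\[
f(n,k)=\left(\frac n{k-1}\right)^{k-1}+O(n^{k-2}).
\]
\end{theorem}

Here the algorithm and the lower bound are the known ones. The longest step in \cite{G} is to determine, for large $n$, the exact maximum number of minimal covers of $m$ sets. We bypass it with a short estimate, Lemma~\ref{count}.

Notation: $\overline A$ stands for $[n]\setminus A$, and $A+y$ for $A\cup\{y\}$.

\medskip

\textbf{Organization and terminology.} Theorem~\ref{nona} is proved in Section~2 and Theorem~\ref{adap} in Section~3. A set \emph{separates} the antichains $\cS$ and $\cT$ if it lies in exactly one of $\cS\up$ and $\cT\up$. Thus $h(n,k)$ is the least size of a family that contains a separating set for every two distinct antichains of size $k$. We call a family with this property \emph{successful}.

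\section{The non-adaptive case}

We start with two elementary lemmas. After taking complements, the first is a standard property of minimal covers, see \cite{B}.

\begin{lemma}\label{max}
Let $\cF$ be an antichain and let $M$ be maximal among the sets not in $\cF\up$. Then for each $y\in\overline M$ there is an $F_y\in\cF$ with $F_y\setminus M=\{y\}$. In particular, $|\overline M|\le|\cF|$.
\end{lemma}

\begin{proof}
The set $M+y$ contains a member of $\cF$, and $M$ does not.
\end{proof}

Let $A$ be a member of an antichain $\cS$. Then $\cS\up\setminus\{A\}$ is again an upfamily; let $\cS_A$ be the antichain of its minimal members. By definition, $A$ is the only set separating $\cS$ and $\cS_A$. Changing a single value is a familiar device: compare the essential points of threshold functions \cite{LZZZ}, or the operations on monotone functions in \cite{BET}.

Call $y\in\overline A$ \emph{free} for $A$ if $A+y$ contains no member of $\cS$ other than $A$.

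\begin{lemma}\label{delete}
If exactly $t$ elements are free for $A$, then $|\cS_A|=|\cS|-1+t$.
\end{lemma}

\begin{proof}
The other members of $\cS$ stay minimal when $A$ is deleted. A set becomes newly minimal exactly when $A$ was its only proper subset in $\cS\up$, that is, when it is $A+y$ with $y$ free.
\end{proof}

For the largest and the smallest sets $A$, the definition gives the free elements at once.
\begin{itemize}
\item[(a)] If $|A|=n-1$ and $|\cS|\ge2$, then no element is free.
\item[(b)] If $|A|=1$, then $y$ is free if and only if $\{y\}\notin\cS$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{nona}]
For $k=1$ we argue as in \cite{G}. The query $\overline{\{x\}}$ reveals whether $x$ belongs to the hidden set, so $n$ queries suffice. Fewer cannot distinguish the $2^n$ possibilities.

Let $k\ge2$ and $r=\lfloor n/2\rfloor-1$. We have $\binom{n-2}{r}\ge n-2$, with equality for $n=3,4,5$. Hence $k-1\le\binom{n-2}r$ in both remaining ranges, and $k\ge n$ occurs only for $n\ge6$. Put
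\[
\cL=\{Q\subseteq[n]:\max(1,n-k)\le|Q|\le n-1\}.
\]
We have to show that $h(n,k)$ equals $|\cL|-1$ if $k<n$, and $|\cL|-2$ if $k\ge n$.

\medskip

\textbf{Upper bound.}

\smallskip

Obtain $\cQ$ from $\cL$ by omitting $[n-1]$, and also $\{1\}$ if $k\ge n$. Note that $\cQ$ contains all $(n-2)$-sets. Let $\cS\ne\cT$ be antichains of size $k$, and let $\cD$ be the non-empty family of sets separating them. As $k\ge2$, neither $\emptyset$ nor $[n]$ is in $\cD$. Suppose that $\cD\cap\cQ=\emptyset$.

Take any maximal member $M$ of $\cD$, say $M\in\cS\up\setminus\cT\up$. Its proper supersets are in $\cS\up$ but not in $\cD$, so they are in $\cT\up$. Lemma~\ref{max} gives $|M|\ge n-k$, whence $M\in\cL\setminus\cQ$. Since $\cL\setminus\cQ$ is a chain, $M$ is the only maximal member of $\cD$.

Any other $X\in\cD$ is thus a proper subset of $M$. It is not in $\cT\up$, so it is in $\cS\up$, and all sets between $X$ and $M$ belong to $\cD$. One of them has size $|M|-1\in\{0,n-2\}$, which is impossible. Therefore $\cD=\{M\}$, which means that $M\in\cS$ and $\cT=\cS_M$.

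By Lemma~\ref{delete}, exactly one element is free for $M$. Now (a) rules out $M=[n-1]$, so $M=\{1\}$ and $k\ge n$. By (b), $\cS$ contains exactly $n-1$ singletons. Such an antichain can have no further member, contradicting $k\ge n$. Hence $\cQ$ is successful.

\medskip

\textbf{Lower bound.}

\smallskip

Let $\cQ$ be any successful family. We show that it contains all of $\cL$, apart from at most one $(n-1)$-set and, if $k\ge n$, at most one singleton. Fix distinct $r$-subsets $B_1,\ldots,B_{k-1}$ of $\{3,\ldots,n\}$. In each step we may relabel the ground set, since this keeps $\cQ$ successful.

\smallskip

\emph{Sets $A\in\cL$ with $2\le|A|\le n-2$.} Put $\ell=|\overline A|\le k$, and assume that $1\in A$ and $2,3\notin A$. Let $\cS$ consist of the following $1+(\ell-1)+(k-\ell)=k$ sets:
\[
A,\qquad \{1,y\}\ \ (y\in\overline A,\ y\ne3),\qquad B_i+2\ \ (1\le i\le k-\ell).
\]
The sets of the first two kinds form an antichain, as $|A|\ge2$, and they all contain $1$. The sets $B_i+2$ avoid $1$ and have the same size $r+1\ge2$, as $n\ge4$ here. None of them lies in $\{1,2\}$, which is the only set of the first two kinds containing $2$. So $\cS$ is an antichain.

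The element $3$ is free for $A$, because every other member of $\cS$ has an element outside $A+3$. The pairs $\{1,y\}$ show that no other element is free. Thus $|\cS_A|=|\cS|=k$, and $A\in\cQ$.

\smallskip

\emph{Singletons, if $k=n-1$.} Given a singleton $A$, let $\cS$ consist of $n-1$ singletons including $A$. By (b), $|\cS_A|=|\cS|=k$, so $A\in\cQ$.

\smallskip

In the last two steps we use that, for distinct $A,A'\in\cS$, the only sets separating $\cS_A$ and $\cS_{A'}$ are $A$ and $A'$.

\smallskip

\emph{Two singletons, if $k\ge n$.} Call them $A=\{1\}$ and $A'=\{2\}$, and take the antichain $\cS=\{A,A',B_1,\ldots,B_{k-n+1}\}$. As $r\ge2$, (b) gives $n-2$ free elements for each of $A$ and $A'$. Thus $|\cS_A|=|\cS_{A'}|=k$, and $\cQ$ contains $A$ or $A'$.

\smallskip

\emph{Two $(n-1)$-sets.} Call them $A=\overline{\{1\}}$ and $A'=\overline{\{2\}}$. Together with the $k-1$ sets $B_i\cup\{1,2\}$, which have size $r+2\le n-1$, they form an antichain $\cS$ of size $k+1$. By (a), $|\cS_A|=|\cS_{A'}|=k$, so $\cQ$ contains $A$ or $A'$.

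\smallskip

For $k<n-1$ there are no singletons in $\cL$, so the proof is complete.
\end{proof}

The gap mentioned in the introduction is in the lower bound of \cite{G} for $k\ge n$. Two antichains are given there that should be separated only by $A_0=[n-\ell]$. In the antichain without $A_0$, the only members that could lie inside $A_0+n$ have size $\lfloor n/2\rfloor$ and avoid $1$. If $|A_0|<\lfloor n/2\rfloor$, none of them fits, and $A_0+n$ separates the two antichains as well. The pairs $\{1,y\}$ above avoid this dependence on the size of the set.

\section{The adaptive case}

The complements of the sets counted in the next lemma are the minimal covers of $\cF$.

\begin{lemma}\label{count}
If $\cF$ is an antichain of size $m\ge1$, then the number of maximal sets not in $\cF\up$ is at most $(n/m)^m+\sum_{i=0}^{m-1}\binom ni$.
\end{lemma}

\begin{proof}
By Lemma~\ref{max}, such a set $M$ has $|\overline M|\le m$. The sum accounts for those with $|\overline M|<m$. If $|\overline M|=m$, then the sets $F_y$ exhaust $\cF$, and each $y\in\overline M$ belongs to $F_y$ only. So $\overline M$ consists of one element from each of the $m$ disjoint sets $F\setminus\bigcup(\cF\setminus\{F\})$, $F\in\cF$. By the AM--GM inequality, there are at most $(n/m)^m$ such choices.
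\end{proof}

\begin{proof}[Proof of Theorem~\ref{adap}]
For the upper bound we run the algorithm used in \cite{G}; see also \cite{Gai,GKMT}. Any set in $\cS\up$ can be shrunk to a member of $\cS$ with at most $n$ queries: go through its elements once, and discard an element whenever the current set without it is answered YES. By monotonicity the final set is minimal in $\cS\up$. Shrinking $[n]$ gives a first member of $\cS$.

Suppose that a subfamily $\cF\subseteq\cS$ of size $m<k$ has been found, and ask all maximal sets not in $\cF\up$. A member of $\cS\setminus\cF$ is not in $\cF\up$, so one of these queries contains it and is answered YES. Shrinking a query answered YES gives a member of $\cS$ outside $\cF$. By Lemma~\ref{count}, and since $k\ge3$, the total number of queries is at most
\[
kn+\sum_{m=1}^{k-1}\left(\Big(\frac nm\Big)^m+O(n^{m-1})\right)
=\left(\frac n{k-1}\right)^{k-1}+O(n^{k-2}).
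\]

The construction for the lower bound appears in \cite{G} and earlier in \cite{ABM}, where the technique is attributed to \cite{BGHM}. Let $n\ge2(k-1)$, and let $\cP$ be a partition of $[n]$ into $k-1$ parts whose sizes differ by at most one. There are $N\ge\lfloor n/(k-1)\rfloor^{k-1}$ sets $M$ that miss exactly one element of each part. Such an $M$ contains no part and meets at least two, so $\cP\cup\{M\}$ is an antichain of size $k$. Its upfamily is $\cP\up\cup\{M\}$, since every proper superset of $M$ contains a part.

Answer YES exactly to the queries in $\cP\up$. Each answer excludes at most one of these $N$ antichains, so at least two of them are still possible after $N-2$ queries. Hence $f(n,k)\ge N-1\ge(n/(k-1))^{k-1}-O(n^{k-2})$.
\end{proof}

\end{document}
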